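\documentclass[draftcls,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qc}{\mathcal{Q}^{\mathrm{coin}}}
\newcommand{\Ql}{\mathcal{Q}^{\mathrm{lin}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bP}{\bar P}
\newcommand{\Cb}{\bar C}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}

\title{Monotone Sequential Detection with Mutual Information Stopping Cost is PSPACE-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies the complexity of deciding when to stop observing Gaussian targets, when measurements are missed at random and the stopping cost is a weighted difference of mutual informations. Krishnamurthy, Bitmead, Gevers and Miehling showed that the optimal policy is monotone in the covariances. The main result is that evaluating this policy exactly is nevertheless PSPACE-hard, for every fixed rational detection probability in $(0,1)$, with model parameters and cost weights given in binary. This holds for independent scalar targets with stable time-invariant dynamics. It also holds for a single vector target whose stopping cost is its conditional entropy. With a unary deadline and a prescribed margin between the two actions, the problem is PSPACE-complete. The proof shows that optimal stopping of affine functions of fair coin tosses is PSPACE-hard, and that every such problem embeds in the monotone one. Consequences include an unconditional lower bound for exactly optimal threshold policies, and PSPACE-hardness of Bayes optimal sequential testing between two hidden Markov models. The margins in the reductions are exponentially small, so the results concern exact or high-precision optimality.
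\end{abstract}

\section{Introduction}\label{sec:intro}

A radar follows $L$ Gaussian targets with Kalman filters. In each epoch it detects each target with probability $p$ and otherwise misses it. A manager either pays $c$ for another round of measurements, or stops and pays a cost determined by the mutual information of the targets. How hard is it to find the optimal action? Our main result is that finding it exactly is PSPACE-hard when the number of targets is part of the input, even if every target is a stable scalar process.

The problem was posed by Krishnamurthy, Bitmead, Gevers and Miehling \cite{KBGM}. They proved that the optimal policy is monotone in the target covariances. On that basis they proposed replacing dynamic programming by a search over monotone threshold policies with few parameters. The same method is widely used in partially observed control \cite{Kri15}. It raises two questions: whether monotonicity makes the optimal policy easy to compute, and whether it at least gives the policy a short description that is easy to evaluate. Under standard complexity assumptions, both answers are negative.

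{\em Why is hardness unexpected?} The classical PSPACE-hardness theorems of stochastic control concern games against nature \cite{Pap85}, partially observed Markov decision processes \cite{PT87} and restless bandits \cite{PT99}. Their reductions use a controller that makes a long sequence of choices, such as the values of the existential variables of a formula. The NP-hardness of sensor selection for Kalman filters \cite{ZAS17} likewise comes from a combinatorial choice. Here the manager cannot influence the process, and its first departure from ``continue'' ends the problem. Moreover, the targets are independent, the cost is additive, the dynamics are time invariant and the policy is monotone. Nearby problems have simple solutions, including observation of one scalar process \cite{DS19} and certain stopping problems for sums \cite{CI17}.

The closest lower bounds that we know come from option pricing. Path-dependent options are \#P-hard to price \cite{CJS99}, and options written on options, with unbounded compounding, are PSPACE-hard to price \cite{BP14}. To our knowledge, PSPACE-hardness has not been shown before for a single stopping decision with an additive cost on independent components.

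\noindent{\bf Organization and Main Results}:\\
(i) Section \ref{sec:model} recalls the target model and the stopping problem of \cite{KBGM}.\\
(ii) Section \ref{sec:main} states the main result (Theorem \ref{thm:main}) and the two theorems behind it. Theorem \ref{thm:coin} says that stopping affine functions of fair coins is already PSPACE-hard. Theorem \ref{thm:embed} says that the monotone tracking problem reproduces every such coin problem to any prescribed precision.\\
(iii) Section \ref{sec:param} treats parametrized policies. Optimal policies do not have polynomial-size circuits unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Unconditionally, an exactly optimal threshold rule may need terms that couple $\Omega(\sqrt L)$ targets.\\
(iv) Section \ref{sec:app} applies Theorem \ref{thm:coin} to finite hidden Markov models. Bayes optimal sequential testing is PSPACE-hard, and so is finding the sign of a Gittins index. Thus the lower bound of \cite{PT87} survives the removal of all control over the hidden chain.\\
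(v) The appendix proves the theorems. The proof of Theorem \ref{thm:coin} uses Savitch's midpoint recursion \cite{Sav70} in the form of Stockmeyer and Meyer \cite{SM73}. It exploits uniqueness of the midpoint, as in the theory of unambiguous alternation \cite{LR94}. The proof of Theorem \ref{thm:embed} starts from the double-rail encoding used for monotone circuits \cite{Gol77}. Its main work is to enforce that encoding with independent, time-invariant scalar filters.

{\em Scope}: In the hard instances, the margin between the two actions is exponentially small relative to the costs. Some restriction of this kind is necessary. For normalized costs and fixed accuracy, finite horizon stopping can be solved by simulation in time polynomial in the horizon \cite{CG18}; see also \cite{AAIKS26}. Our results therefore do not conflict with the good numerical performance reported in \cite{KBGM}. They concern the general model of that paper, and not its particular radar parameters.

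\section{Target Dynamics and Sequential Detection Problem}\label{sec:model}

\subsection{Target Model and Tracker}

Target $l\in\{1,\ldots,L\}$ is a time-invariant linear Gaussian system. It has state matrix $F_l$, observation matrix $H_l$, process noise covariance $Q_l\succ0$ and measurement noise covariance $R_l\succ0$. The priority allocated to the target is absorbed into $R_l$, and a target of priority zero has $H_l=0$.

Let $\xi^l_k=1$ if target $l$ is detected in epoch $k\ge1$, and $\xi^l_k=0$ otherwise. These indicators are independent, with $\Pp(\xi^l_k=1)=p$. The one-step-ahead covariance of the Kalman filter and the covariance of the measurement-free predictor satisfy
\begin{equation}\label{eq:ricc}
P^l_k=F_l\bigl((P^l_{k-1})^{-1}+\xi^l_kH_l^TR_l^{-1}H_l\bigr)^{-1}F_l^T+Q_l,\qquad
\bP^l_k=F_l\bP^l_{k-1}F_l^T+Q_l .
\end{equation}
The state $P_k$ is the collection of these $2L$ positive definite matrices.

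\subsection{Stopping Cost and Optimal Policy}

Let $a$ be the target of highest priority, and let $\alpha^l,\beta^l\ge0$ be weights. We use the additive stopping cost (Case 3 of \cite{KBGM}),
\begin{equation}\label{eq:cost}
\Cb(P)=-\alpha^a\log|\bP^a|+\beta^a\log|P^a|
+\sum_{l\ne a}\bigl(\alpha^l\log|\bP^l|-\beta^l\log|P^l|\bigr).
\end{equation}
Here $|\cdot|$ is the determinant and logarithms are natural. Given $c>0$, the manager minimizes $\E[c\tau+\Cb(P_\tau)]$ over stopping times $\tau\ge0$ of finite mean. A {\em deadline} $T$ adds the constraint $\tau\le T$. Define the excess cost of continuing,
\begin{equation}\label{eq:Q}
\Q(P)=\inf_{\tau\ge1}\E\bigl[c\tau+\Cb(P_\tau)\mid P_0=P\bigr]-\Cb(P).
\end{equation}
The optimal cost is $\Cb(P)+\min\{0,\Q(P)\}$. An optimal policy must stop if $\Q(P)>0$ and continue if $\Q(P)<0$.

By \cite[Theorem 1]{KBGM}, continuing remains optimal if $P^a$ is increased, or if any $P^l$ with $l\ne a$ is decreased, in the positive definite order. The opposite monotonicity holds in the predictor covariances. Our proofs do not use this theorem, but it applies to all the tracking models that we construct.

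\section{Complexity of the Sequential Detection Problem}\label{sec:main}

\subsection{Formulation of the Computational Problem}

Fix a rational $p$. The problem $\textsc{Stop}_p$ takes as input a model, the weights, $c$, a state $P$ and a margin $\Gamma>0$, all rational and written in binary. It is promised that $|\Q(P)|\ge\Gamma$, and the task is to find the sign of $\Q(P)$. The promise ensures that the difficulty does not come from testing sums of logarithms for equality. We consider two subclasses.

\noindent{\em Class A. Many scalar targets}: every target has dimension one and $0<F_l<1$.

\noindent{\em Class B. One vector target}: $L=1$, the state matrix is stable, $\alpha^a=0$ and $\beta^a=1$. The objective is then $\E[c\tau+\log|P_\tau|]$.

\subsection{Main Result: Hardness of the Monotone Optimal Policy}

\begin{framed}
\begin{theorem}\label{thm:main}
Fix a rational $p\in(0,1)$.
\begin{enumerate}
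\item $\textsc{Stop}_p$ is PSPACE-hard under polynomial-time many-one reductions, in Class A and in Class B. This holds both without a deadline and with a deadline written in unary.
\item With a unary deadline, $\Q(P)$ can be computed to within $\epsilon$ in space polynomial in the input length and $\log(1/\epsilon)$. Hence the deadline version of $\textsc{Stop}_p$ is a PSPACE-complete promise problem.
\end{enumerate}
For $p\in\{0,1\}$, the deadline version is solvable in polynomial time.
\end{theorem}
\end{framed}

The proof is in Appendix \ref{app:main}. The last statement identifies the missed detections as the source of the difficulty.

The proof passes through a simpler stopping problem. A {\em coin problem} has independent fair bits $y_1,\ldots,y_N$ and costs $Z_0,\ldots,Z_N$. Each $Z_k$ is an affine function of $y_1,\ldots,y_k$ with rational coefficients. For $k<N$ and $y\in\{0,1\}^k$, put
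\[
\Qc_k(y)=\min_{k<\tau\le N}\E[Z_\tau-Z_k\mid (y_1,\ldots,y_k)=y].
\]

\begin{framed}
\begin{theorem}\label{thm:coin}
Let $\mathcal A$ be a language in PSPACE. Given $n\ge1$, one can construct, in time polynomial in $n$, a coin problem with $N>n$ and a rational $\Gamma>0$ such that for all $x\in\{0,1\}^n$,
\[
\Qc_n(x)=\begin{cases}-\Gamma,&x\in\mathcal A,\\ +\Gamma,&x\notin\mathcal A.\end{cases}
\]
\end{theorem}
\end{framed}

\begin{framed}
\begin{theorem}\label{thm:embed}
Fix a rational $p\in(0,1)$ and one of the Classes A, B. Given a coin problem and a rational $\delta>0$, one can construct in polynomial time a model in that class, an initial state, an integer $T$ bounded by a polynomial in $N$, and rationals $\kappa_0,\ldots,\kappa_{N-1}>0$, with the following properties.
\begin{enumerate}
\item Each $y\in\{0,1\}^k$, $k<N$, corresponds to a detection history of positive probability. Its final state $P(y)$ is computable in polynomial time, and
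\begin{equation}\label{eq:embed}
\bigl|\Q(P(y))-\kappa_k\Qc_k(y)\bigr|\le\kappa_k\delta .
\end{equation}
This holds without a deadline and with any deadline of at least $T$.
\item In Class A, $L=O(N^2)$. The history of $y$ has $k$ epochs and extends the histories of the prefixes of $y$. For fixed $k$, the covariances of each target in $P(y)$ depend on at most one bit of $y$.
\end{enumerate}
\end{theorem}
\end{framed}

These are proved in Appendices \ref{app:coin} and \ref{app:embed}.

\noindent{\em Discussion}: Bellman's equation for a stopping problem has only two operations: averaging, and taking the minimum with a known cost. Averaging two values and then taking such a minimum computes an AND. Averaging alone computes an OR, provided that at most one input is true. These two gates suffice for Theorem \ref{thm:coin}, because a deterministic computation has exactly one midpoint.

In Theorem \ref{thm:embed} for Class A, a bit is represented by which of two groups of targets is detected. For fixed $k$, the states $P(y)$ are therefore pairwise incomparable, and monotonicity says nothing about them. Almost all detection patterns represent no bit at all. The construction makes the optimal response to those patterns trivial, so that their effect on the value can be computed and cancelled.

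\section{Parametrized Monotone Policies}\label{sec:param}

Theorem \ref{thm:main} leaves open the possibility that a long off-line computation could produce a short optimal policy. This section addresses that possibility.

Call a policy a {\em threshold rule of order $d$} if it stops exactly when $\sum_j\varphi_j\ge0$, where each $\varphi_j$ is an arbitrary real function of the time and of the covariances of at most $d$ targets. The two families of \cite[Section IV]{KBGM} that sum over targets have order one. The two that take a maximum or minimum have order at most two. Indeed, the condition $\max_l(\varphi_a+\varphi_l)\ge1$ is a threshold on the number of $l$ with $\varphi_a+\varphi_l\ge1$, and so is the condition with $\min$.

\begin{corollary}\label{cor:param}
Fix a rational $p\in(0,1)$.
\begin{enumerate}
\item Suppose that for every Class A model and every $b$, some Boolean circuit of size polynomial in $b$ and the model's length returns an optimal action at every state of at most $b$ bits. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
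\item For every $n$, there is a Class A model with $O(n^2)$ targets, and an initial state, from which no threshold rule of order less than $n$ attains the optimal cost.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:main}. Part 2 uses no complexity assumption. In particular, none of the four families in \cite{KBGM} always contains an optimal policy, even if its linear terms are replaced by arbitrary functions of the individual covariances.

\section{Application: Hidden Markov Models}\label{sec:app}

For two simple hypotheses with i.i.d.\ observations, the Bayes optimal sequential test is a likelihood ratio test with two thresholds \cite{WW48}. Darwin and Kiefer \cite{DK22} study the running time of that test on hidden Markov models (HMMs). The next result concerns the Bayes optimal test for HMMs. It also covers the HMM bandit indices used for beam scheduling in \cite{KE01}. The HMMs below are given explicitly by rational matrices, and stopping times depend on their outputs only.

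\begin{corollary}\label{cor:hmm}
The following problems are PSPACE-hard.
\begin{enumerate}
\item Given two equally likely finite HMMs, a cost $c>0$ per observation and unit cost for a wrong decision, decide whether the Bayes optimal sequential test takes an observation.
\item Given a finite HMM with rewards on its hidden states, decide whether its Gittins index at discount factor $1/2$ is positive.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Substitute the input $x$ for the first $n$ coins in Theorem \ref{thm:coin} and restart the clock. Put $y_0=1$ and write
\begin{equation}\label{eq:g}
g_k(y)=\E[Z_{k+1}-Z_k\mid y_1,\ldots,y_k]=\sum_{t=0}^kg_{k,t}\,y_t,
\end{equation}
with $g_{k,t}=0$ for $t>k$. Rescale so that $N|g_{k,t}|\le1$. It is PSPACE-hard to find the sign of
\[
\Qc_0=\min_{1\le\tau\le N}\E\sum_{k<\tau}g_k=\pm\Gamma .
\]

Consider a hidden state $(k,t,b)$. The clock $k$ increases up to $N$ and then stays there. The index $t$ is drawn once, uniformly from $\{0,\ldots,N-1\}$, like the hidden clause in \cite{PT87}. The model emits fair bits $y_1,y_2,\ldots$, and $b$ stores $y_t$ once it is available, with $b=0$ before that. There are $O(N^2)$ states, and the average of $Ng_{k,t}b$ over $t$ is $g_k(y)$.

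For part 2, assign reward $-2^kNg_{k,t}b$ when $k<N$, and $-1$ when $k=N$. The index is positive exactly when some $\tau\ge1$ earns a positive expected discounted reward. This happens exactly when $\Qc_0<0$.

For part 1, let both hypotheses follow this model, with one addition. In epoch $k+1\le N$, the name of the true hypothesis is also emitted, with probability $\eta(1-Ng_{k,t}b)$. Let $\sigma$ be the first such epoch, and take $c=\eta/2$. Before $\sigma$ the posterior is $1/2$, so an optimal test stops at $\min(\tau,\sigma)$ for some stopping time $\tau\le N$ of the bits. Its risk is
\[
c\,\E\min(\tau,\sigma)+\tfrac12\Pp(\sigma>\tau)
=\tfrac12+\tfrac\eta2\,\E\sum_{k<\tau}I(\sigma>k)\,Ng_{k,t}\,y_t ,
\]
where $I(\cdot)$ is the indicator. Since $\Pp(\sigma\le N)\le2N\eta$, deleting the indicator changes the last expectation by at most $2N^2\eta$. Take $\eta<\min\{1/2,\Gamma/(2N^2)\}$. Then observing is optimal exactly when $\Qc_0<0$.
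\end{IEEEproof}

\section{Conclusions}

Exact sequential detection with the additive mutual information cost is PSPACE-hard, although its optimal policy is monotone. Independent, stable, scalar Kalman filters with missed detections can reproduce any stopping problem with affine costs on coin tosses. Such problems in turn express every polynomial-space computation.

Two cases remain open. The reductions choose the state matrices, so they do not cover targets that all follow one fixed constant-velocity model. We also give no upper bound for the problem without a deadline.

\appendix

Throughout, a parameter chosen ``small enough'' is a power of $1/2$. In each case the stated error bound shows that polynomially many bits suffice.

\subsection{Preliminaries}\label{app:prelim}

Let $Z_0,\ldots,Z_N$ be adapted costs on a finite probability space, and let $\E_k$ denote conditional expectation at time $k$. Call $r_k=\E_k[Z_{k+1}-Z_k]$ the {\em drift}. Optional stopping gives
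\begin{equation}\label{eq:drift}
\Q_k:=\min_{k<\tau\le N}\E_k[Z_\tau-Z_k]=\min_{k<\tau\le N}\E_k\sum_{j=k}^{\tau-1}r_j .
\end{equation}
With the convention $\Q_N=0$, Bellman's equation reads
\begin{equation}\label{eq:bell}
\Q_k=r_k+\E_k\min\{0,\Q_{k+1}\}.
\end{equation}
The next lemma is immediate from (\ref{eq:drift}).

\begin{lemma}\label{lem:basic}
(i) Changing all drifts by at most $\delta$ changes $\Q_k$ by at most $N\delta$. Changing all costs by at most $\delta$ changes it by at most $2\delta$.

(ii) If $r_k,\ldots,r_{N-1}$ are positive on every continuation of the current history, then $\min\{0,\Q_k\}=0$. If they are negative on every continuation, then $\min\{0,\Q_k\}=\E_k\sum_{j=k}^{N-1}r_j$.
\end{lemma}

It is convenient to design models with singular process noise and then perturb them.

\begin{lemma}\label{lem:noise}
Let $P_k\succ0$ follow either recursion in (\ref{eq:ricc}), with $Q\succeq0$, and suppose $P_k\succeq\ell I$ for $k\le T$. Let $P'_k$ be obtained by replacing $Q$ with $Q+\eta\ell I$. Then $P_k\preceq P'_k$ for all $k$, and $P'_k\preceq(1+\eta)^kP_k$ for $k\le T$.
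\end{lemma}

\begin{IEEEproof}
Each update map $\mathcal R$ is monotone and satisfies $\mathcal R(\theta P)\preceq\theta\mathcal R(P)$ for $\theta\ge1$. Monotonicity gives the first claim. By induction, $P'_k\preceq(1+\eta)^{k-1}P_k+\eta P_k\preceq(1+\eta)^kP_k$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:param}}\label{app:main}

{\em Hardness}: Let $\mathcal A$ be PSPACE-complete and let $x\in\{0,1\}^n$. Apply Theorem \ref{thm:coin}, and then Theorem \ref{thm:embed} with $\delta=\Gamma/2$. By (\ref{eq:embed}), $\Q(P(x))\le-\kappa_n\Gamma/2$ if $x\in\mathcal A$, and $\Q(P(x))\ge\kappa_n\Gamma/2$ otherwise. Output the model, the state $P(x)$, the margin $\kappa_n\Gamma/2$ and, if required, the deadline $T$.

{\em Upper bounds}: On any history of length at most $T$, each covariance is a conditional covariance of a Gaussian vector. It is therefore a Schur complement in a rational matrix of polynomial size and bit length, and can be computed in polynomial time. Round every cost to a common dyadic grid with error at most $\epsilon/2$. By Lemma \ref{lem:basic}(i), this changes $\Q$ by at most $\epsilon$.

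Evaluate Bellman's recursion exactly by depth-first search on the tree of histories. The depth is $T$, the $2^L$ children of a node can be enumerated, and all values have a common denominator of polynomial length. So polynomial space suffices. If $p\in\{0,1\}$, the tree is a single path and the time is polynomial. \hfill$\blacksquare$

{\em Corollary \ref{cor:param}}: The model in the reduction depends only on $n$, and $x\mapsto P(x)$ is computable in polynomial time. Composing this map with the assumed circuit proves part 1.

For part 2, take a circuit with $\nu=O(n)$ gates for the parity of $n$ bits. Toss $n$ coins $x$, with $Z_k=1$ for $k<n$ and $Z_n=2^{-\nu-1}$. Follow them by the circuit test of Appendix \ref{app:coin}. Then $N=O(n)$, $\Qc_k\le-1/2$ for $k<n$, and $\Qc_n(x)=\pm2^{-\nu-1}$ according as $x$ has odd or even parity.

Apply Theorem \ref{thm:embed} in Class A with $\delta=2^{-\nu-2}$. An optimal policy must continue at $P(y)$ whenever $y$ has fewer than $n$ bits. It therefore reaches every $P(x)$ with positive probability, and must stop there exactly when $x$ has odd parity.

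On these states, the sum defining a rule of order $d$ is a polynomial $\varphi(x)$ of degree at most $d$, by Theorem \ref{thm:embed}(2). It is nonnegative at odd $x$ and negative at even $x$, so $\sum_x(-1)^{x_1+\cdots+x_n}\varphi(x)<0$. This sum vanishes when $d<n$, which is the argument of Minsky and Papert \cite{MP69}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:coin}}\label{app:coin}

The coin problem has three kinds of steps. Coins that are not mentioned are ignored.
\begin{itemize}
\item At an {\em ordinary} step, $Z_k=1$.
\item At an {\em offer}, $Z_k$ is a constant in $(0,1)$.
\item At a {\em test} of a clause on earlier coins, $Z_k$ is the number of true literals in the clause.
\end{itemize}
All these costs are affine and nonnegative. The last step is ordinary, so every optimal cost lies in $[0,1]$. A failed test therefore lets the decision maker stop at cost $0$. A passed test, like an ordinary step, gives nothing better than continuing.

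{\em Circuit test}: Consider a circuit with $\nu$ gates of fan-in at most two, whose inputs are earlier coins. Toss one coin for each gate. Test the clauses saying that each such coin is the correct function of the gate's inputs, and that the output coin is $1$ (Tseitin's encoding). End with an ordinary step. If the circuit outputs $1$, exactly one outcome passes every test. Otherwise none does. So the optimal expected cost on entering the circuit test is $2^{-\nu}$ times the circuit's output.

{\em Configurations}: Take a deterministic polynomial-space machine for $\mathcal A$, with configurations encoded by $s=\mathrm{poly}(n)$ bits. We may assume the following.
\begin{itemize}
\item A polynomial-size circuit computes the transition map $\Phi:\{0,1\}^s\to\{0,1\}^s$.
\item The unique accepting configuration $\mathrm{acc}$ is fixed by $\Phi$.
\item Each bit of the initial configuration $\mathrm{init}(x)$ is a constant or a bit of $x$.
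\end{itemize}
Put $\chi_j(\ba,\bb)=I(\Phi^{2^j}(\ba)=\bb)$. Then $x\in\mathcal A$ exactly when $\chi_s(\mathrm{init}(x),\mathrm{acc})=1$. Since $\Phi$ is a function,
\begin{equation}\label{eq:mid}
\chi_j(\ba,\bb)=\sum_{\bc\in\{0,1\}^s}\chi_{j-1}(\ba,\bc)\,\chi_{j-1}(\bc,\bb).
\end{equation}

{\em Stages}: The problem runs through stages $s,s-1,\ldots,0$. Stage $j$ begins with a pair $(\ba_j,\bb_j)$ of configurations, consisting of coins already tossed. Stage $0$ is the circuit test for $1-\chi_0(\ba_0,\bb_0)$, with $\nu$ gates. Define
\[
\theta_0=\Gamma_0=2^{-\nu},\qquad
\theta_j=4^{-s}\bigl(\theta_{j-1}-\tfrac12\Gamma_{j-1}\bigr),\qquad
\Gamma_j=2^{-3s-1}\Gamma_{j-1}.
\]
By induction, $0<\Gamma_j\le\theta_j<1$. Stage $j\ge1$ proceeds as follows.
\begin{enumerate}
\item Toss $s$ coins $\bc_j$.
\item Make the offer $\theta_j$.
\item Toss a selector coin and $2s$ further coins $(\ba_{j-1},\bb_{j-1})$.
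\item Test that $(\ba_{j-1},\bb_{j-1})$ equals $(\ba_j,\bc_j)$ if the selector is $0$, and $(\bc_j,\bb_j)$ if it is $1$. This takes $O(s)$ clauses of three literals.
\end{enumerate}

The costs from stage $j$ onward depend on the past only through $(\ba_j,\bb_j)$. Let $U_j(\ba,\bb)$ be the optimal expected cost on entering stage $j$. We claim that
\begin{equation}\label{eq:U}
U_j(\ba,\bb)=\theta_j-\Gamma_j\chi_j(\ba,\bb).
\end{equation}
For $j=0$ this is the value of the circuit test. Suppose it holds for $j-1$. For either value of the selector, exactly one of the $4^s$ new pairs passes the tests. So declining the offer when $\bc_j=\bc$ costs
\[
4^{-s}\Bigl(\theta_{j-1}-\tfrac12\Gamma_{j-1}\bigl[\chi_{j-1}(\ba,\bc)+\chi_{j-1}(\bc,\bb)\bigr]\Bigr).
\]
This is less than $\theta_j$ only when both indicators are $1$. Its minimum with $\theta_j$ is therefore
\[
\theta_j-\tfrac12\,4^{-s}\,\Gamma_{j-1}\,\chi_{j-1}(\ba,\bc)\,\chi_{j-1}(\bc,\bb).
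\]
Averaging over $\bc$ and using (\ref{eq:mid}) gives (\ref{eq:U}).

{\em Input}: Before stage $s$, toss $n$ coins $x$ and make the offer $\theta_{s+1}$ at time $n$. Then toss $(\ba_s,\bb_s)$ and test that this pair equals $(\mathrm{init}(x),\mathrm{acc})$. By (\ref{eq:U}), continuing at time $n$ costs $4^{-s}(\theta_s-\Gamma_sI(x\in\mathcal A))$. Subtracting $\theta_{s+1}$ proves the theorem with $\Gamma=4^{-s}\Gamma_s/2$. The horizon and all bit lengths are polynomial in $n$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:embed}}\label{app:embed}

Let the coin problem have drifts $g_k$ as in (\ref{eq:g}), with $y_0=1$. We first embed it exactly in a {\em linear problem}, which has horizon $N$ and drifts
\begin{equation}\label{eq:lin}
r_k=d_k-\sum_lw_l\sum_{t=1}^k\rho_l^{\,k+t}\xi^l_t,\qquad w_l>0,\quad 0<\rho_l\le\tfrac12 .
\end{equation}
We then realize the linear problem with Kalman filters.

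\subsubsection{Two groups with equal moments}

Let $D=4N+1$, and define positive integers $b_0,\ldots,b_D$ by
\begin{equation}\label{eq:b}
\prod_{j=0}^{D-1}(3^j-z)=\sum_{i=0}^D(-1)^ib_iz^i .
\end{equation}

\begin{lemma}\label{lem:code}
(i) For every polynomial $\pi$ of degree less than $D$,
\[
\sum_{i\text{ even}}b_i\,\pi(3^i)=\sum_{i\text{ odd}}b_i\,\pi(3^i).
\]
Denote the common value for $\pi=1$ by $S$.

(ii) For $i\ge1$, $b_i>\sum_{j>i}b_j$.

(iii) The only subsets of $\{0,\ldots,D\}$ whose weights $b_i$ sum to $S$ are the set of even indices and the set of odd indices.
\end{lemma}

\begin{IEEEproof}
Setting $z=3^j$ in (\ref{eq:b}) proves (i) for the monomial of degree $j$. The $q$-binomial theorem gives $b_i=3^{\binom{D-i}2}\binom Di_3$, where $\binom Di_3$ is the Gaussian binomial coefficient. Hence for $1\le i<D$,
\[
\frac{b_i}{b_{i+1}}=3^{D-i-1}\,\frac{3^{i+1}-1}{3^{D-i}-1}>\frac{3^{i+1}-1}3>2 ,
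\]
which proves (ii). By (ii), distinct subsets of $\{1,\ldots,D\}$ have distinct sums. So a subset of sum $S$ that omits $0$ is the set of odd indices. If it contains $0$, apply this to its complement, which also has sum $S$.
\end{IEEEproof}

\subsubsection{Signal targets and regular epochs}

Introduce $L_0=N(D+1)$ {\em signal targets} $l=(t,i)$, for $1\le t\le N$ and $0\le i\le D$. Those with a given $t$ form block $t$. Let $G_{t,0}$ and $G_{t,1}$ consist of the members of block $t$ with $i$ even and $i$ odd, respectively. Put
\[
M=2S+1,\qquad B_{(t,i)}=M^tb_i,\qquad W=\sum_lB_l .
\]
Let $e^l_t=I(l\in G_{t,0})$, and define the integer
\[
n_t=\sum_lB_l(\xi^l_t-e^l_t)=\sum_lB_l\xi^l_t-M^tS .
\]
Call epoch $t$ {\em regular} if $n_t=0$.

Each block contributes one digit to $\sum_lB_l\xi^l_t$ in base $M$. By Lemma \ref{lem:code}(iii), epoch $t$ is therefore regular exactly when the set of detected signal targets is $G_{t,0}$ or $G_{t,1}$. We then say that it encodes the bit $y_t=0$ or $y_t=1$. Both groups have $2N+1$ members, so each of these patterns has probability $\gamma/2$, where
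\[
\gamma=2p^{2N+1}(1-p)^{L_0-2N-1}.
\]

The probabilities $q_t=\Pp(n_t>0)$ and $\Pp(n_t>0,\ \xi^l_t=1)$ are computable in polynomial time. To see this, fix $\xi^{(t,0)}_t$; exactly one regular pattern agrees with its value. List the other targets with the higher blocks first, then $(t,1),\ldots,(t,D)$, then the lower blocks. By Lemma \ref{lem:code}(ii), $n_t>0$ exactly when the detection pattern is lexicographically greater than that regular pattern. So $\{n_t>0\}$ is a disjoint union of at most $2L_0$ explicit subcubes.

Next choose the dynamics. For $l=(t,i)$ put
\[
F_l=\frac{1+3^i\Delta}{8W},\qquad \Delta=\frac1{64NW3^D},\qquad \rho_l=F_l^2,\qquad \rho=\frac1{64W^2}.
\]
For $0\le j\le2N$ we then have
\begin{equation}\label{eq:close}
1\le\frac{\rho_l^{\,j}}{\rho^{\,j}}\le1+\frac1{8W},\qquad
\sum_{l\in G_{t,0}}B_l\rho_l^{\,j}=\sum_{l\in G_{t,1}}B_l\rho_l^{\,j}.
\end{equation}
The inequality follows from $(1+x)^{4N}\le1+8Nx$ for $0\le4Nx\le1$. The identity is Lemma \ref{lem:code}(i), since $\rho_l^{\,j}$ is a polynomial in $3^i$ of degree $2j<D$.

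\subsubsection{The linear problem}

In this step, sums over $j$ are restricted to $j<N$. For $0\le t\le k<N$, define backwards in $k$
\begin{equation}\label{eq:lam}
\lambda_{k,t}=\gamma^{-k}g_{k,t}-q_{k+1}\sum_{j>k}\lambda_{j,t}.
\end{equation}
Set $\omega_l=0$ on each $G_{t,0}$. On $G_{t,1}$, choose rationals $\omega_l$ with
\begin{equation}\label{eq:omega}
-\sum_{l\in G_{t,1}}\omega_l\,\rho_l^{\,k+t}=\lambda_{k,t},\qquad t\le k<N .
\end{equation}
This Vandermonde system is solvable, because it has $2N+1$ distinct positive nodes and fewer than $N$ equations. Choose $\epsilon>0$ small enough that
\[
\epsilon\sum_l|\omega_l|\le\frac1{16},\qquad \epsilon\sum_{k,t}|\lambda_{k,t}|\le\frac{\rho^{2N}}8 ,
\]
and put $w_l=B_l+\epsilon\omega_l>0$.

For $1\le t\le k<N$, let
\[
X_{k,t}=-\sum_lw_l\,\rho_l^{\,k+t}(\xi^l_t-e^l_t).
\]
By the inequality in (\ref{eq:close}) and the choice of $\epsilon$,
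\begin{equation}\label{eq:X}
\bigl|X_{k,t}+\rho^{k+t}n_t\bigr|\le\tfrac14\rho^{k+t},\qquad |X_{k,t}|\le2W\rho^{k+t}.
\end{equation}
By the identity in (\ref{eq:close}) and by (\ref{eq:omega}),
\begin{equation}\label{eq:reg}
X_{k,t}=\epsilon\lambda_{k,t}\,y_t\qquad\text{if epoch $t$ is regular.}
\end{equation}

Finally, define constants backwards in $k$ by
\begin{equation}\label{eq:f}
f_k=-q_{k+1}\sum_{j>k}f_j-\E\Bigl[I(n_{k+1}>0)\sum_{k<t\le j<N}X_{j,t}\Bigr],
\end{equation}
and let the drifts of the linear problem be
\begin{equation}\label{eq:r}
r_k=f_k+\epsilon\lambda_{k,0}+\sum_{t=1}^kX_{k,t}.
\end{equation}
These have the form (\ref{eq:lin}). Each $X_{j,t}$ is affine in the indicators of epoch $t$, and the epochs are independent. So the expectation in (\ref{eq:f}) is determined by the probabilities computed above, and all the data are computable in polynomial time.

\begin{lemma}\label{lem:sign}
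Suppose that $t<N$ is the first irregular epoch. Then $r_t,\ldots,r_{N-1}$ all have the sign of $-n_t$, whatever the later detections are.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:X}), the expectation in (\ref{eq:f}) has absolute value at most $2W\rho^{2k+2}/(1-\rho)^2\le4W\rho^{2k+2}$. Backward induction then gives $|f_k|\le8W\rho^{2k+2}\le\rho^{2k}/8$. For $k\ge t$, apply (\ref{eq:reg}) to the epochs before $t$ and (\ref{eq:X}) to the others. This gives
\[
\bigl|r_k+\rho^{k+t}n_t\bigr|
\le\frac{\rho^{2k}}8+\frac{\rho^{2N}}8+\frac{\rho^{k+t}}4+2W\sum_{t'>t}\rho^{k+t'}
\le\frac58\,\rho^{k+t}.
\]
The claim follows because $|n_t|\ge1$.
\end{IEEEproof}

\begin{lemma}\label{lem:exact}
Let $\Ql_k$ denote (\ref{eq:drift}) for the linear problem. If the first $k<N$ epochs are regular and encode $y$, then $\Ql_k=\epsilon\gamma^{-k}\Qc_k(y)$.
\end{lemma}

\begin{IEEEproof}
On such a history, $r_k=f_k+\epsilon\sum_{t=0}^k\lambda_{k,t}y_t$ by (\ref{eq:reg}). For $k=N-1$ this equals $\epsilon\gamma^{-k}g_k(y)$, as required. For smaller $k$, use backward induction and split the expectation in (\ref{eq:bell}) according to the sign of $n_{k+1}$.

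The event $n_{k+1}<0$ contributes zero, by Lemmas \ref{lem:sign} and \ref{lem:basic}(ii). By the same lemmas and (\ref{eq:f}), the event $n_{k+1}>0$ contributes
\[
\E_k\Bigl[I(n_{k+1}>0)\sum_{j>k}r_j\Bigr]
=-f_k+\epsilon\,q_{k+1}\sum_{j>k}\sum_{t=0}^k\lambda_{j,t}\,y_t .
\]
Adding $r_k$ and using (\ref{eq:lam}) gives $\epsilon\gamma^{-k}g_k(y)$. The two regular patterns each have probability $\gamma/2$. By induction, they contribute
\[
\frac\gamma2\sum_{b=0}^1\epsilon\gamma^{-k-1}\min\{0,\Qc_{k+1}(y,b)\}.
\]
The total is $\epsilon\gamma^{-k}$ times the right side of (\ref{eq:bell}) for the coin problem.
\end{IEEEproof}

\subsubsection{Realization in Class A}

Let $a$ be an additional stable scalar target with $\alpha^a=\beta^a=0$. Give signal target $l$ the coefficient $F_l$ above, together with
\[
H_l=1,\qquad R_l=\frac1{h\rho_l},\qquad P^l_0=\bP^l_0=1,\qquad
\alpha^l=\beta^l=\frac{w_l}{p\,h^2\rho_l},
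\]
where $0<h\le1$ is chosen below.

First suppose $Q_l=0$. Then (\ref{eq:ricc}) gives
\[
\bP^l_k=\rho_l^k,\qquad P^l_k=\frac{\rho_l^k}{1+hu^l_k},\qquad
u^l_k=\sum_{t=1}^k\rho_l^{\,t}\xi^l_t\in[0,1].
\]
So target $l$ contributes $\beta^l\log(1+hu^l_k)$ to (\ref{eq:cost}). Since $0\le\log(1+x)-x+x^2/2\le x^3/3$ for $x\ge0$, the drift of this contribution is
\begin{equation}\label{eq:taylor}
w_l\Bigl(\frac{\rho_l^k}h-\frac{\rho_l^{2k+1}}2\Bigr)-w_l\,\rho_l^k\,u^l_k
\end{equation}
up to an error of at most $w_lh/(3\rho_l)$. The second term of (\ref{eq:taylor}) is the one required in (\ref{eq:lin}), and the first is deterministic.

Now take $Q_l=\eta\rho_l^N/2$, with $N\eta\le1/4$. By Lemma \ref{lem:noise}, this changes the drift at times $k<N$ by at most $2N\eta\beta^l$. The contribution $\beta^l\log(\bP^l_k/P^l_k)$ is nonnegative at all times, and is at most $\beta^l$ at time $N$. Put $c=1+\sum_l\beta^l$, summed over the signal targets.

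To supply the remaining deterministic drift, add $N$ {\em clock targets} $j=0,\ldots,N-1$. Clock $j$ has $H=0$, $R=1$, $F=\psi\le1/2$, $Q=\psi^{2j+1}$ and initial variances $1$. Its filter and predictor variances coincide, and equal
\[
P_k=\psi^{2k}+\psi^{2j+1}\sum_{i=0}^{k-1}\psi^{2i}.
\]
Hence, with $m_j(k)=\min\{2k,2j+1\}$,
\begin{equation}\label{eq:clock}
\bigl|\log P_k-m_j(k)\log\psi\bigr|\le2\psi\qquad\text{for all }k\ge0 .
\end{equation}
The increment $m_j(k+1)-m_j(k)$ equals $2$, $1$ or $0$ according as $k<j$, $k=j$ or $k>j$. So there are rationals $\mu_j$, independent of $\psi$, that solve the triangular system
\[
\sum_j\mu_j\bigl(m_j(k+1)-m_j(k)\bigr)
=d_k-c-\sum_lw_l\Bigl(\frac{\rho_l^k}h-\frac{\rho_l^{2k+1}}2\Bigr),\qquad0\le k<N .
\]
A clock with weights $\alpha,\beta\ge0$ contributes $(\alpha-\beta)\log P_k$ to (\ref{eq:cost}), so either sign is available. Choose $\alpha-\beta$ to be a rational approximation of $\mu_j/\log\psi$. By (\ref{eq:clock}), the total contribution of the clocks can be brought within any prescribed $\delta'<1/2$ of $\sum_j\mu_jm_j(k)$, uniformly in $k\ge0$.

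Choose $h$, then $\eta$, then $\delta'$ and $\psi$ small enough. The drift of $ck+\Cb(P_k)$ is then within $\epsilon\delta/N$ of (\ref{eq:r}), for every $k<N$ and every history.

The functions $m_j$ are constant from time $N$ onward. So for $k>N$, on every history,
\[
ck+\Cb(P_k)-\bigl(cN+\Cb(P_N)\bigr)\ge c-\sum_l\beta^l-2\delta'>0 ,
\]
where the sum is again over the signal targets. Continuing beyond time $N$ never helps, and we may take $T=N$.

Let $P(y)$ be the state after the regular epochs that encode $y$, with target $a$ and the clocks always missed. Lemmas \ref{lem:basic}(i) and \ref{lem:exact} give (\ref{eq:embed}) with $\kappa_k=\epsilon\gamma^{-k}\ge\epsilon$. On these histories, target $(t,i)$ can be detected only in epoch $t$, and whether it is depends only on $y_t$. Finally, $L=L_0+N+1=O(N^2)$. This completes the proof for Class A.

\subsubsection{Realization in Class B}

Build the linear problem with $1-p$ in place of $p$, and number its signal targets $1,\ldots,L_0$. Let $\zeta_1,\zeta_2,\ldots$ be the detection indicators of the single target. Put
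\[
\xi^l_t=1-\zeta_{(t-1)L_0+l},\qquad T=NL_0 .
\]
One epoch of the linear problem now occupies $L_0$ consecutive epochs, and (\ref{eq:lin}) becomes
\[
r_k=d'_k+\sum_{i=1}^{kL_0}K_{k,i}\,\zeta_i,\qquad K_{k,i}>0 .
\]

For $0\le s\le T$, define
\[
Y_s=-\sum_{k<N}\ \sum_{i\le kL_0}K_{k,i}\,\zeta_i\,I(i\le s\le kL_0).
\]
Between times $kL_0$ and $(k+1)L_0$, the terms with index $k$ disappear, and the only new terms involve fresh indicators. So the conditional mean of this increment of $Y$ is $r_k$ plus a constant. Choose constants $z_{kL_0}$ so that, for $Y+z$, the conditional mean is exactly $r_k$.

Multiply the linear problem by a rational $\varsigma>0$ small enough that, after scaling, $\sum_{k,i}K_{k,i}\le1$ and $|z_{kL_0}|\le1$. Put $z_s=5$ at all other times $s\le T$. Then $Y_s+z_s\le2$ at multiples of $L_0$, and $Y_s+z_s\ge4$ elsewhere. Only multiples of $L_0$ are useful stopping times, so stopping $Y+z$ is the scaled linear problem.

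We realize $Y+z$ by a block diagonal system of shift registers. A register has cells $0,\ldots,j$. In each epoch the contents move up by one cell, the content of cell $j$ is discarded, and cell $0$ receives fresh noise of variance $\eta$. Initially the cells are independent, with variance $v$ in cell $0$ and variance $\eta$ in the others. A register may have a sensor, which reads cell $i-1$ with noise variance $1/h$, where $1\le i\le j$. For a register without a sensor, set $h=0$.

The covariance stays diagonal, and each content is read at most once. The initial content of cell $0$ passes the sensor in epoch $i$ and is discarded in epoch $j+1$. So at every time $s\ge0$, the log-determinant of the register is
\begin{equation}\label{eq:register}
(j+1)\log\eta+I(s\le j)\log\frac v\eta-\zeta_i\,I(i\le s\le j)\log(1+hv),
\end{equation}
up to an error of at most $(j+1)h\eta$ from the other contents.

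For each term $(k,i)$ of $Y$, use a register with $j=kL_0$, $v=1$ and a rational $h\in(0,2]$ close to $e^{K_{k,i}}-1$. For each $j=0,\ldots,T$, also use one register without a sensor, with initial variance $v_j$. Take $c=5$.

The functions $s\mapsto I(s\le j)$ form a triangular basis on $\{0,\ldots,T\}$. We can therefore choose the $v_j$ so that the middle terms of (\ref{eq:register}), summed over all registers, equal $z_s-cs$ for $s\le T$. The numbers $|\log v_j|$ are bounded by a polynomial in $T$ and $\log(1/\eta)$. So the $v_j$ have rational approximations of polynomial length and of the required relative accuracy.

Fix $0<\delta'\le\min\{1/2,\varsigma\epsilon\delta/2\}$, and choose $\eta$ and the rounding errors small enough. Then make the process noise positive definite by a small enough perturbation, using Lemma \ref{lem:noise}. For a constant $C_0$ and every history, we obtain
\[
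\bigl|cs+\log|P_s|-C_0-Y_s-z_s\bigr|\le\delta'\quad(s\le T),\qquad
cs+\log|P_s|-C_0\ge4\quad(s>T).
\]
Continuing beyond $T$ never helps. Let $P(y)$ be the state at time $kL_0$ on the history that encodes $y$. Lemmas \ref{lem:basic}(i) and \ref{lem:exact} give (\ref{eq:embed}) with $\kappa_k=\varsigma\epsilon\gamma^{-k}$. The state matrix is nilpotent and has dimension $O(T^3)$, so the model is in Class B and has polynomial size. \hfill$\blacksquare$

\end{document}
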